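# Limits of Compressed Learning: Linear Classifiers Need Nearly $k/\gamma^2$ Measurements for 51% Worst-Case Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Calderbank, Jafarpour and Schapire showed that one sensing matrix can preserve the linear learnability of every large-margin distribution on $k$-sparse data. We determine, up to logarithmic factors, how many rows this takes when performance is measured by accuracy.

Let $\gamma\le 1/60$ and $n\ge k/\gamma^2$. For every real $m\times n$ matrix, we construct a distribution on $k$-sparse vectors in the unit ball, separable with margin $\gamma$, on which every halfspace in the measurement domain has accuracy at most
$$\tfrac12+O\!\left(\gamma\sqrt{m/k}\,\log^{3/2}(k/\gamma^2)\right).$$
Thus guaranteeing 51% accuracy on all such distributions takes nearly as many rows as guaranteeing 100%. To our knowledge, the best previous lower bound allowing a constant error rate was $\Omega(1/\gamma^2)$. The result extends, for $k\ge3$ and with a cube root on the error term, to rescaled word counts. For the two-topic models behind our hard distributions, an explicit binary matrix matches our bound up to logarithmic factors once $m$ exceeds $k$ by a logarithmic factor.

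## 1 Introduction

High-dimensional data are often available only through a fixed linear map. The map may be built into a sensor, or it may be a table of word vectors that are summed to represent a document [4]. In either case it is chosen before the classification tasks are known, and one would like it to serve all of them.

Calderbank, Jafarpour and Schapire [1] proved that this is possible for sparse data. If $A$ has the restricted isometry property of order $2k$ with distortion $\epsilon$, then for every distribution on $k$-sparse vectors in the unit ball, compression costs the SVM only $O(\|w_0\|\sqrt\epsilon)$ in hinge loss against a classifier $w_0$. For data with margin $\gamma$, this gives high accuracy from $O(\gamma^{-4}k\log(en/k))$ Gaussian measurements. A standard Gaussian width argument improves the count to $O(\gamma^{-2}k\log(en/k))$; see Proposition 3.4 and the related results in [5, 6]. The authors of [1] also suggested taking fewer measurements, accepting a weak learner, and boosting it.

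If the distribution is fixed before a random matrix is drawn, $O(1/\gamma^2)$ rows already give 99% accuracy [2, 3]. It is therefore natural to ask whether a well-designed matrix can avoid the factor $k$ for all distributions at once, provided that we tolerate some errors.

We show that it cannot. If a matrix leaves a halfspace of accuracy $\frac12+\alpha$ for every $k$-sparse distribution with margin $\gamma\le1/60$, in dimension $n\ge k/\gamma^2$, then
$$m=\Omega\!\left(\frac{\alpha^2\,k}{\gamma^2\log^3(k/\gamma^2)}\right).$$
We assume nothing about the entries of the matrix, the norm of the classifier, or the training algorithm.

Earlier lower bounds differ from ours in three ways. First, VC dimension arguments allow errors but give only $\Omega(1/\gamma^2)$; see Daniely, Lazic, Singer and Talwar [7, Section 8].

Second, Garg, Kleinberg and Peng [8] proved that $\Omega(k^2\log(n/k)/\log k)$ rows are needed to read each coordinate of every $k$-sparse binary vector with a linear threshold. This is the closest earlier result, and it corresponds to a margin of order $k^{-1/2}$. Their conclusion is that some input is misclassified, while ours is that nearly half of a distribution is. On the other hand, their labels depend on a single coordinate and ours on many, and their bound includes the factor $\log(n/k)$.

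Third, Gelfand width estimates [9] provide kernel vectors, from which one can build two classes with equal measured means. This forces a large hinge loss, but it does not limit accuracy. One rare feature with an enormous measurement can equalize the means of two otherwise separated classes.

Controlling such heavy-tailed measurements is the main difficulty. Our proof uses a reweighting lemma of Cohen et al. [10] and the covering method of [15, 16]. We describe the large entries of a vector through a random sample, in the spirit of sample compression [17]. Truncated quadratic losses have been sparsified in [18, 19]. The estimate needed here is of a different kind: the test function is of first order near zero, while the permitted error is of second order.

Section 2 gives notation and the results we quote. Section 3 states the main theorems. Section 4 proves the key balancing estimate, and Section 5 derives the lower bound by a hybrid argument. Section 6 treats word counts, Section 7 gives the matching construction, and Section 8 concludes.

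## 2 Notations

The data domain is
$$\mathcal X_k=\{x\in\mathbb R^n:\|x\|_0\le k,\ \|x\|_2\le1\}.$$
A distribution $\mathcal D$ on $\mathcal X_k\times\{-1,1\}$ has *margin $\gamma$* if some unit vector $w$ satisfies $y\,w^\top x\ge\gamma$ almost surely. For a matrix $A$ with $m\ge1$ rows and any distribution of labeled vectors, define
$$\operatorname{edge}(A,\mathcal D)=\sup_{z\in\mathbb R^m,\ b\in\mathbb R}\mathbf E\left[y\operatorname{sign}(z^\top Ax+b)\right],$$
where $\operatorname{sign}(0)=1$. The best accuracy of a halfspace in the measurement domain is $(1+\operatorname{edge})/2$.

When the labels are equally likely, the edge is the supremum, over $\theta$ in the row space of $A$, of
$$\kappa(\theta)=\sup_b\left|\Pr[\theta^\top x+b\ge0\mid y=1]-\Pr[\theta^\top x+b\ge0\mid y=-1]\right|.$$
In this supremum it suffices to consider $b$ with $\Pr[\theta^\top x+b=0]=0$.

We write $\Phi$ for the standard normal distribution function, so $0\le\Phi'\le1$ and $|\Phi''|\le1/4$. For a vector $\theta$ and a scalar $b$, the vector $\Phi(\theta+b)$ has entries $\Phi(\theta_j+b)$. The *truncated energy* of $\theta$ is
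$$\mathcal E(\theta)=\sum_j\min(\theta_j^2,1).$$
The all-ones vector is $\mathbf 1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Probabilistic Tools

We write $P_U$ for the orthogonal projection onto a subspace $U\subseteq\mathbb R^N$. Call $U$ *$\rho$-flat* if every diagonal entry of $P_U$ is at most $\rho$. In that case $\|u\|_\infty\le\sqrt\rho\,\|u\|_2$ for all $u\in U$.

**Fact 2.1 (Reweighting [10]).** For every subspace $V\subseteq\mathbb R^N$ and $\rho>0$, there is $\omega\in[0,1]^N$, with at most $\dim(V)/\rho$ entries different from $1$, such that $\{(\omega_j\theta_j)_j:\theta\in V\}$ is $\rho$-flat.

**Fact 2.2 (Matrix Chernoff bound [11]).** Let $U$ be $\rho$-flat, and let $I$ contain each index independently with probability $p$. Except with probability at most $\dim(U)e^{-p/(8\rho)}$, every $u\in U$ satisfies $\|u_I\|_2^2\ge(p/2)\|u\|_2^2$.

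**Fact 2.3 (Dual Sudakov inequality [12]).** In a $\rho$-flat subspace of $\mathbb R^N$, the Euclidean ball of radius $R$ contains an $\ell_\infty$ $\delta$-net of itself of size at most $\exp(C\rho R^2\log(2N)/\delta^2)$.

**Fact 2.4 (Dudley's inequality, truncated form; see [13]).** Let $F\subseteq\mathbb R^N$ lie in the centered Euclidean ball of radius $R$ and have Euclidean covering numbers $\mathcal N(F,\varepsilon)$. For a standard Gaussian vector $g$ and any $\varepsilon_0>0$,
$$\mathbf E\sup_{f\in F}|g^\top f|\le C\varepsilon_0\sqrt N+C\int_{\min(\varepsilon_0,R)}^{R}\sqrt{\log(2\mathcal N(F,\varepsilon))}\,d\varepsilon.$$

**Fact 2.5 (Esseen [14]).** Let $Z,Z',Z_1,\dots,Z_r$ be independent and identically distributed. Then $Z_1+\dots+Z_r$ lies in any given unit interval with probability at most
$$C\left(r\,\mathbf E\min((Z-Z')^2,1)\right)^{-1/2}.$$

We also use Gaussian concentration for Lipschitz functions and two standard consequences of VC theory [13]:

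- The signs of $M$ affine functions on $\mathbb R^q$ form at most $(M+1)^q$ patterns.
- Halfspaces in $\mathbb R^m$ have Rademacher complexity at most $C\sqrt{m/N}$ on any $N$ points.

## 3 Accuracy in the Measurement Domain

Our main result is the following theorem, proved in Section 5.

**Theorem 3.1.** *Let $k\ge1$, $0<\gamma\le1/60$ and $n\ge k/\gamma^2$, and put $L=\log(k/\gamma^2)$. For every real $m\times n$ matrix $A$ there is a distribution $\mathcal D$ on $\mathcal X_k\times\{-1,1\}$ with margin $\gamma$ such that*
$$\operatorname{edge}(A,\mathcal D)\le C\gamma\sqrt{m/k}\;L^{3/2}.$$

Applying the theorem to $A\Psi$ gives the same conclusion for sparsity in any orthonormal basis $\Psi$, even one known to the designer of $A$. The theorem also limits the exchange of measurements for boosting proposed in [1].

**Corollary 3.2.** *Let $k,\gamma,n$ be as above. Suppose that for every distribution on $\mathcal X_k\times\{-1,1\}$ with margin $\gamma$, some halfspace of $Ax$ has accuracy at least $\frac12+\alpha$, where $\alpha>0$. Then $m\ge c\alpha^2k/(\gamma^2L^3)$.*

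*If instead every such distribution is classified perfectly by a strict unweighted majority of at most $T$ halfspaces of $Ax$, then $m\ge ck/(\gamma^2T^2L^3)$.*

**Proof:** In the first case the edge is at least $2\alpha$. In the second, the voters $h_t$ satisfy $y\sum_th_t\ge1$ almost surely, so the edge is at least $1/T$. ∎

The lower bound does not depend on having real-valued features. We prove the next theorem in Section 6.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, suppose that $k\ge3$ and put $r=\lfloor k/3\rfloor$. There is a distribution on $\mathcal X_k\times\{-1,1\}$ with margin $\gamma$ whose instances are count vectors of $3r$ words, divided by $60\sqrt r$, and whose edge is at most*
$$C\left(\gamma\sqrt{m/k}\;L^{3/2}\right)^{1/3}.$$

For comparison, we record the upper bound. It follows directly from known results.

**Proposition 3.4.** *Some matrix with $O(\gamma^{-2}k\log(en/k))$ rows has edge $1$ for every distribution on $\mathcal X_k\times\{-1,1\}$ with margin $\gamma$.*

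**Proof:** The convex hull of $\mathcal X_k$ has Gaussian width $O(\sqrt{k\log(en/k)})$. By the matrix deviation inequality [13, Section 9.1], a normalized Gaussian matrix of the stated size satisfies $\|Au\|_2\ge\|u\|_2-\gamma/2$ throughout this hull with positive probability.

Every point in the closed convex hull of the support of $yx$ has norm at least $\gamma$. The image of that set is therefore compact, convex and disjoint from the origin. A hyperplane separating it from the origin gives a perfect classifier. ∎

Our hard distributions come from a simple model of documents.

**Definition 1 (Two-topic model).** Probability vectors $\mu_+,\mu_-$ on $[N]$ form a *spread pair* if their supports are disjoint and $\|\mu_++\mu_-\|_2^2\le300/N$. Given such a pair and an integer $r\ge1$, draw a uniform label $y$ and set
$$\tilde x=\sum_{l=1}^{2r}e_{i_l}+\sum_{l=1}^r\xi_l\,e_{j_l}.$$
The *topic words* $i_l$ have law $\mu_y$, and the *background words* $j_l$ are uniform on $[N]$. In the *Gaussian model* the weights $\xi_l$ are standard normal, and in the *count model* they equal $1$. All draws are independent given $y$.

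After discarding rare documents and rescaling, this model has margin of order $\sqrt{r/N}$. We will choose the pair so that replacing one topic word by a word of the other topic changes a smoothed halfspace by about $\sqrt{m/N}$ times its truncated energy per coordinate. In the Gaussian model, the background words smooth each halfspace at a scale where that energy per coordinate is $O(1/r)$ on average. All $2r$ replacements together then cost only about $\sqrt{m/N}$.

## 4 Balancing Two Vocabularies

Throughout this section, $V\subseteq\mathbb R^N$ is a subspace of dimension at most $m+1$ that contains $\mathbf 1$. We put $\Lambda=\log(4N)$ and assume
$$N\ge16(m+1)\Lambda.\tag{1}$$
Let $\rho=2(m+1)/N$ and $p=8\rho\Lambda$, so that $p\le1$.

Fact 2.1 gives weights $\omega$ and a $\rho$-flat space $U=\{(\omega_j\theta_j)_j:\theta\in V\}$. The set $J=\{j:\omega_j=1\}$ has at least $N/2$ elements. Let $\Pi$ be the orthogonal projection onto the space of vectors that are supported on $J$ and orthogonal to $V$. Since $U$ and $V$ have the same restriction to $J$,
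$$\Pi U=0,\qquad\Pi\mathbf 1=0,\qquad\operatorname{rank}\Pi\ge N/2-(m+1)\ge7N/16.\tag{2}$$

Fix $h\ge1$ and put $q=\lfloor4ph\rfloor$. A vector of truncated energy $h$ can have about $h$ arbitrarily large entries. Our first lemma shows that in a flat space, $q$ real parameters account for all of them.

**Lemma 4.1.** *There is a random linear map $G:\mathbb R^N\to U$ with the following property. For each fixed $\theta\in U$ with $\mathcal E(\theta)\le h$, with probability at least $1/2$ we can write*
$$\theta=u+Gs,\qquad u\in U,\quad\|u\|_2^2\le8h,\quad\|s\|_0\le q.\tag{3}$$

**Proof:** Sample $I$ at rate $p$. The event in Fact 2.2 fails with probability at most $(m+1)e^{-\Lambda}\le1/4$. When it fails, set $G=0$.

When it holds, restriction from $U$ to $\mathbb R^I$ is injective, and its pseudoinverse has squared norm at most $2/p$. Let $G$ be restriction to $I$ followed by this pseudoinverse. Then $G\theta=\theta$ for every $\theta\in U$.

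By Markov's inequality,
$$\sum_{j\in I}\min(\theta_j^2,1)\le4ph$$
with probability at least $3/4$. Suppose that both events hold. Let $s$ retain the entries $\theta_j$ with $j\in I$ and $|\theta_j|>1$, and be zero elsewhere. Then $\|s\|_0\le q$, and $u=G(\theta-s)$ satisfies $\|u\|_2^2\le(2/p)\cdot4ph=8h$. ∎

We use this decomposition to bound the size of the set
$$F_h=\{\Pi\,\Phi(\theta+b):\theta\in U,\ \mathcal E(\theta)\le h,\ b\in\mathbb R\}.$$
Write $R_h=\sup_{f\in F_h}\|f\|_2$.

**Lemma 4.2.** *We have*
$$R_h\le\sqrt h,\qquad R_h\sqrt{q+1}\le8h\sqrt{\rho\Lambda}.\tag{4}$$
*Moreover, for $1/N\le\delta\le1$,*
$$\log\mathcal N(F_h,15\delta\sqrt h)\le C\Lambda\left(\frac{\rho h}{\delta^2}+q+1\right).\tag{5}$$

**Proof:** By (2), we may subtract $\Phi(b)\mathbf 1$ before applying $\Pi$. Since $|\Phi(\theta_j+b)-\Phi(b)|\le\min(|\theta_j|,1)$, we obtain $R_h\le\sqrt h$.

If $q\ge1$, then $q+1\le8ph$, which gives the second inequality in (4). If $q=0$, Lemma 4.1 shows that every $\theta$ in the definition of $F_h$ has $\|\theta\|_2^2\le8h$. By (2) we may also subtract $\Phi'(b)\theta$. Taylor's theorem then gives
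$$\|\Pi\,\Phi(\theta+b)\|_2\le\tfrac18\|\theta\|_\infty\|\theta\|_2\le\sqrt\rho\,h.$$
This proves (4).

For (5), take a finite family of pairs $(\theta,b)$ whose images in $F_h$ are more than $15\delta\sqrt h$ apart. By averaging, some realization of $G$ provides a decomposition (3) for at least half of the pairs. Fix that realization. Fix also an $\ell_\infty$ $\delta$-net of the ball of radius $\sqrt{8h}$ in $U$, as in Fact 2.3.

For each decomposed pair, record three items:

1. a net point $u'$ with $\|u-u'\|_\infty\le\delta$;
2. the support of $s$;
3. the vector $\Phi(u'+Gs+b)$, with entries rounded down to multiples of $\delta/N$.

There are at most $\exp(C\rho h\Lambda/\delta^2)$ choices for the first item and $(N+1)^q$ for the second. Once these are fixed, $u'+Gs+b\mathbf 1$ is an affine function of at most $q+1$ real parameters. Since $\Phi$ is increasing, the third item is determined by the signs of at most $N\cdot N/\delta\le N^3$ affine functions of those parameters. It therefore has at most $(N^3+1)^{q+1}$ values, however large the parameters are.

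We claim that distinct pairs have distinct records. As $\Pi(u-u')=0$,
$$\Pi\,\Phi(\theta+b)-\Pi\,\Phi(u'+Gs+b)=\Pi\left[\Phi(\theta+b)-\Phi(u'+Gs+b)-\Phi'(b)(u-u')\right].$$
By the mean value theorem, entry $j$ of the bracket is
$$(u_j-u'_j)\left(\Phi'(b+t_j)-\Phi'(b)\right)$$
for some $t_j$ with $|t_j-\theta_j|\le|u_j-u'_j|$. Its absolute value is at most
$$\delta\min(|t_j|,1)\le\delta\left(\min(|\theta_j|,1)+|u_j-u'_j|\right).$$
Hence the bracket has norm at most $\delta(\sqrt h+2\sqrt{8h})\le7\delta\sqrt h$.

Two pairs with the same record would have images at distance at most $14\delta\sqrt h+\delta/\sqrt N\le15\delta\sqrt h$, which proves the claim. The family thus has at most twice as many members as there are records. A maximal separated family is a cover, so (5) follows. ∎

We can now choose the two topics.

**Theorem 4.3.** *Under (1), there is a spread pair $\mu_+,\mu_-$ such that, for all $\theta\in V$ and $b\in\mathbb R$,*
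$$\left|\sum_j\left(\mu_+(j)-\mu_-(j)\right)\Phi(\theta_j+b)\right|\le\beta\,\frac{1+\mathcal E(\theta)}N,\qquad\beta=C\sqrt{\frac mN}\,\Lambda^{3/2}.\tag{6}$$

**Proof:** Let $g$ be a standard Gaussian vector. Put $v=\Pi g$ and $\Delta_h=\sup_{f\in F_h}|g^\top f|$. We apply Fact 2.4 with $\varepsilon_0=15\sqrt h/N$. By Lemma 4.2,
$$\mathbf E\Delta_h\le C\sqrt{\frac hN}+Ch\sqrt{\rho\Lambda}\int_{1/N}^1\frac{d\delta}\delta+CR_h\sqrt{(q+1)\Lambda}\le Ch\sqrt\rho\,\Lambda^{3/2},$$
where the last step uses $h\ge1$ and $\rho\ge1/N$.

Let $Y$ be the maximum of $\Delta_h/h$ over $h=1,2,4,\dots,2^{\lceil\log_2N\rceil}$. By (4), each of these $O(\Lambda)$ variables is an $8\sqrt{\rho\Lambda}$-Lipschitz function of $g$. Gaussian concentration gives
$$\mathbf EY\le M:=C\sqrt\rho\,\Lambda^{3/2}.$$

Multiplying $\theta\in V$ entrywise by $\omega$ does not change it on $J$ and does not increase its truncated energy. Choosing the first dyadic $h\ge\max(1,\mathcal E(\theta))$, we get
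$$|v^\top\Phi(\theta+b)|\le2Y(1+\mathcal E(\theta))\qquad\text{for all }\theta\in V,\ b\in\mathbb R.\tag{7}$$

Next, $\mathbf E\|v\|_2^2\le N$. By (2),
$$\mathbf E\|v\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\,\operatorname{rank}\Pi\ge N/3.$$
Comparing expectations shows that some outcome satisfies
$$\|v\|_1\ge\frac N6+\frac{\|v\|_2^2}{12}+\frac{NY}{12M}.\tag{8}$$

Fix this outcome, and let $\mu_\pm$ be the positive and negative parts of $2v/\|v\|_1$. They are probability vectors because $v\perp\mathbf 1$, and their supports are disjoint. By (8),
$$\|\mu_++\mu_-\|_2^2=\frac{4\|v\|_2^2}{\|v\|_1^2}\le\frac{48}{\|v\|_1}\le\frac{288}N,\qquad\frac Y{\|v\|_1}\le\frac{12M}N.$$
Together with (7), this gives (6) with $\beta=48M$. ∎

## 5 The Lower Bound for Arbitrary Matrices

Let $A$ be an $m\times N$ matrix with $m,N$ satisfying (1). Let $V$ be the span of its rows and $\mathbf 1$, and take the spread pair from Theorem 4.3. Throughout, $1\le r\le N$. We begin with Lindeberg's replacement argument.

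**Lemma 5.1.** *For all $\theta\in V$ and $b\in\mathbb R$, the conditional expectations of $\Phi\left(b+\sum_{l=1}^{2r}\theta_{i_l}\right)$ under the two labels differ by at most $2r\beta(1+\mathcal E(\theta))/N$.*

**Proof:** Change the laws of the topic words from $\mu_+$ to $\mu_-$, one at a time. At each step, condition on the other words, absorb their contribution into $b$, and apply (6). ∎

The next bound does not depend on the length of the documents.

**Theorem 5.2.** *In the Gaussian two-topic model with this pair, the edge of $A$ is at most $6\beta$.*

**Proof:** Fix $\theta$ in the row space, and $b$ with $\Pr[\theta^\top\tilde x+b=0]=0$. Add an independent $N(0,\eta^2)$ variable to $\theta^\top\tilde x$, where $\eta>0$.

Given the background indices, the background and this extra variable together contribute a centered Gaussian of variance
$$Q=\eta^2+\sum_{l=1}^r\theta_{j_l}^2.$$
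Given all the indices, the probability of predicting $1$ is therefore $\Phi\left((b+\sum_l\theta_{i_l})/\sqrt Q\right)$. Apply Lemma 5.1 to $\theta/\sqrt Q$ and average over the background indices. The probabilities of predicting $1$ under the two labels differ by at most
$$\frac{2r\beta}N\left(1+\mathbf E\,\mathcal E(\theta/\sqrt Q)\right).\tag{9}$$

Draw one more uniform index $j_0$. Since $\min(a/Q,1)\le2a/(a+Q)$ for $a\ge0$, exchangeability of $j_0,\dots,j_r$ gives
$$\frac1N\,\mathbf E\,\mathcal E(\theta/\sqrt Q)\le2\,\mathbf E\,\frac{\theta_{j_0}^2}{\eta^2+\sum_{l=0}^r\theta_{j_l}^2}\le\frac2{r+1}.$$
Thus (9) is at most $6\beta$. Letting $\eta\to0$ completes the proof. ∎

It remains to place the model in the data domain. Let $\sigma_j$ equal $1$ on the support of $\mu_+$, equal $-1$ on the support of $\mu_-$, and vanish elsewhere.

**Lemma 5.3.** *Consider the count model, or the Gaussian model with $r\ge4\Lambda^2$. Given either label, with probability at least $1-C/\sqrt N$,*
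$$\|\tilde x\|_2\le60\sqrt r\qquad\text{and}\qquad y\,\sigma^\top\tilde x\ge r.\tag{10}$$

**Proof:** Draw $t\le2N$ independent words from a law $\mu$ with $\|\mu\|_2^2\le300/N$. Their count vector has squared norm $t+2K$, where $K$ is the number of colliding pairs. We have $\mathbf EK\le300t$ and
$$\operatorname{Var}K\le t^2\|\mu\|_2^2+t^3\|\mu\|_3^3\le Ct^2/\sqrt N,$$
using $\|\mu\|_3\le\|\mu\|_2$. By Chebyshev's inequality, the squared norm is at most $603t$ except with probability $C/\sqrt N$. We apply this to the topic words and to the background words.

In the count model, this gives $\|\tilde x\|_2\le(\sqrt{1206}+\sqrt{603})\sqrt r\le60\sqrt r$. The topic words contribute exactly $2r$ to $y\sigma^\top\tilde x$, and the background contributes at least $-r$.

In the Gaussian model, condition on background counts $c_j$ with $\sum_jc_j^2\le603r$. The background vector has independent $N(0,c_j)$ entries. Its norm has mean at most $\sqrt r$. As a function of standard Gaussians, the norm has Lipschitz constant $\max_j\sqrt{c_j}\le5r^{1/4}$. It therefore exceeds $6\sqrt r$ with probability at most $e^{-\sqrt r/2}\le1/N$.

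Finally, the background contribution to $y\sigma^\top\tilde x$ is conditionally a centered Gaussian of variance at most $r$. It falls below $-r$ with probability at most $e^{-r/2}\le1/N$. ∎

**Proof of Theorem 3.1:** First suppose that $k<15L^2$. Put $N=\lfloor1/\gamma^2\rfloor$, choose random signs $\sigma_1,\dots,\sigma_N$, and let $\mathcal D$ be uniform on the examples $(e_j,\sigma_j)$. The unit vector $\sigma/\sqrt N$ has margin at least $\gamma$. The expected edge is a Rademacher complexity, so some choice of signs has edge at most
$$C\sqrt{m/N}\le C\gamma\sqrt{m/k}\;L.$$

Now suppose that $k\ge15L^2$. Set
$$r=\lfloor k/3\rfloor,\qquad N=\left\lfloor\frac r{3600\gamma^2}\right\rfloor.\tag{11}$$
Then $r\le N\le n$, $N\ge ck/\gamma^2$, $\Lambda\le L$, and $r\ge4\Lambda^2$. If (1) fails, the claimed bound exceeds $1$ for a suitable $C$, and there is nothing to prove.

Otherwise, apply Theorem 5.2 to the first $N$ columns of $A$. Keep the labels uniform, condition each class on (10), and set $x=\tilde x/(60\sqrt r)$, padded with zeros. Then $x\in\mathcal X_k$, and
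$$y\,\frac{\sigma^\top x}{\|\sigma\|_2}\ge\frac1{60}\sqrt{\frac rN}\ge\gamma.$$
Rescaling does not change the edge. By Lemma 5.3, conditioning changes it by at most $C/\sqrt N$. The edge is therefore at most
$$6\beta+C/\sqrt N\le C\gamma\sqrt{m/k}\;L^{3/2}.\qquad∎$$

## 6 Bag-of-Words Data

In the count model, the background does not supply exact Gaussian smoothing. We smooth the classifier ourselves and bound the resulting error by anticoncentration.

**Proof of Theorem 3.3:** Choose $r,N$ by (11). As before, we may assume (1), and we take $V$ and the spread pair as in Section 5. We may also assume $\beta\le1$. Put $H=\beta^{-2/3}$.

Fix $\theta$ in the row space, let $S=\theta^\top\tilde x$, and define
$$f(t)=\min_{a\in\mathbb R}\mathcal E(t\theta-a\mathbf 1),\qquad t\ge0.$$
This function is continuous, and $f(0)=0$.

Suppose that $f(t)\le HN/r$, and let $a$ attain the minimum. Condition on the background and apply Lemma 5.1 to $t\theta-a\mathbf 1\in V$. The shift by $a$ can be absorbed into the threshold, because the number of topic words is fixed. For every $b$, we obtain
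$$\left|\mathbf E[\Phi(t(S+b))\mid y=1]-\mathbf E[\Phi(t(S+b))\mid y=-1]\right|\le4\beta H.\tag{12}$$

If $f(t)<HN/r$ for all $t$, letting $t\to\infty$ in (12) gives $\kappa(\theta)\le4\beta H$.

Otherwise, choose $t>0$ with $f(t)=HN/r$. For independent uniform indices $j,j'$, conditioning on $j'$ shows that
$$\mathbf E\min\left(t^2(\theta_j-\theta_{j'})^2,1\right)\ge f(t)/N=H/r.$$
Apply Fact 2.5 to the background words. Under either label, $tS$ lies in any unit interval with probability at most $C/\sqrt H$.

The function $\Phi(u)$ differs from the indicator of $u\ge0$ by at most $e^{-u^2/2}$. Summing over unit intervals, we see that replacing $\Phi$ by this indicator in (12) costs at most $C/\sqrt H$. In both cases,
$$\kappa(\theta)\le4\beta H+C/\sqrt H\le C\beta^{1/3}.$$
Conditioning on (10) and rescaling as in Section 5 finishes the proof. ∎

## 7 A Matching Construction for Two-Topic Models

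Theorem 5.2 bounds the worst-case edge on Gaussian two-topic models by $\sqrt{m/N}$, up to logarithmic factors. We now show that this order can be attained. On this family, a suitable matrix does leave the kind of weak learner anticipated in [1].

Let $N=B\,2^d$ with $d\ge1$. Divide the vocabulary into $B$ blocks, and identify each block with $\{0,1\}^d$. Give each block $d+1$ rows, all vanishing outside it: the indicator of the block and its $d$ coordinate functions. This defines a binary matrix $A$ with $m=B(d+1)$ rows. Its row space consists of the vectors that are affine on each block.

**Theorem 7.1.** *Suppose that $B\ge4800r$. For every spread pair, in both the Gaussian model and the count model, this matrix has edge at least*
$$c\,2^{-d/2}d^{-2}\ \ge\ c'\sqrt{m/N}\;d^{-5/2}.$$

**Proof:** Put $\nu=\mu_+-\mu_-$ and $\eta=1/(16r)$. The *mass* of a block is its measure under $\mu_++\mu_-$. Since the supports are disjoint, it equals the $\ell_1$ norm of $\nu$ on the block.

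The masses sum to $2$. By Cauchy–Schwarz, their squares sum to at most $300/B$. Blocks of mass above $\eta$ therefore have total mass at most $300/(B\eta)\le1$. Blocks of mass below $1/(2B)$ have total mass at most $1/2$. From the remaining blocks, select a collection with total mass in $[\eta,2\eta]$. Its measure under the uniform distribution is at most $4\eta$.

Within each selected block we use the eigenvalue argument of discrepancy theory [20]. Let $\operatorname{dist}$ denote Hamming distance and $\mathrm i=\sqrt{-1}$. The matrix $(\mathrm i^{\operatorname{dist}(a,u)})_{a,u\in\{0,1\}^d}$ is the $d$-th tensor power of $\begin{pmatrix}1&\mathrm i\\\mathrm i&1\end{pmatrix}$, so it is $2^{d/2}$ times a unitary matrix. Hence some $a$ satisfies
$$\left|\sum_u\nu(u)\,\mathrm i^{\operatorname{dist}(a,u)}\right|\ge\left(\sum_u\nu(u)^2\right)^{1/2}\ge2^{-d/2}\sum_u|\nu(u)|,$$
where the sums run over the block.

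For some $\ell\in\{0,1,2,3\}$, multiplying the sum on the left by $\mathrm i^\ell$ makes its imaginary part at least $1/\sqrt2$ times its modulus. Set $\theta_u=\operatorname{dist}(a,u)+\ell$ on this block, and set $\theta=0$ on unselected blocks. Then $\theta$ lies in the row space.

The numbers $z_\pm=\sum_j\mu_\pm(j)\,\mathrm i^{\theta_j}$ satisfy
$$|z_\pm|\le1,\qquad|z_\pm-1|\le4\eta,\qquad\operatorname{Im}(z_+-z_-)\ge2^{-d/2}\eta/\sqrt2.$$
Each of the $2r$ products $z_+^lz_-^{2r-1-l}$ is within $8r\eta=1/2$ of $1$. Consequently,
$$|z_+^{2r}-z_-^{2r}|\ge r|z_+-z_-|\ge2^{-d/2}/23.$$

Let $S=\theta^\top\tilde x$. Under both labels, the background multiplies $\mathbf Ee^{\mathrm i\pi S/2}$ by the same factor, whose modulus is at least $(1-8\eta)^r\ge1/2$. Thus
$$\left|\mathbf E[e^{\mathrm i\pi S/2}\mid y=1]-\mathbf E[e^{\mathrm i\pi S/2}\mid y=-1]\right|\ge2^{-d/2}/46.\tag{13}$$

Since $|\theta_j|\le d+3$, under either label
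$$\mathbf Ee^{|S|/(d+3)}\le(1+2\eta e)^{2r}\left(1+4\eta\,\mathbf Ee^{|\xi_1|}\right)^r\le C.$$
Let $F_\pm$ be the conditional distribution functions of $S$. For any $t>0$, integration by parts bounds the left side of (13) by
$$\frac\pi2\int|F_+-F_-|\le\pi t\,\kappa(\theta)+Cd\,e^{-t/(d+3)}.$$
Taking $t$ to be a sufficiently large constant times $d^2$ gives $\kappa(\theta)\ge c\,2^{-d/2}d^{-2}$. Finally, $m/N=(d+1)2^{-d}$. ∎

## 8 Conclusion

For $\gamma\le1/60$ and $n\ge k/\gamma^2$, consider the least number of rows with which one matrix guarantees a halfspace of a given accuracy on every $k$-sparse distribution with margin $\gamma$. For any accuracy from 51% to 100%, this number lies between
$$\frac{c\,k}{\gamma^2\log^3(k/\gamma^2)}\qquad\text{and}\qquad\frac{C\,k\log(en/k)}{\gamma^2}.$$
Changing the sensing matrix or the surrogate loss can therefore save only logarithmic factors over Gaussian measurements.

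Three questions remain open here. The first is to close the logarithmic gap. The second is to find the optimal small edge over all large-margin distributions, since Theorem 7.1 shows sharpness only for two-topic models. The third is whether a comparable accuracy bound holds for labels determined by a single coordinate, as in [8].
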